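\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=2.5cm]{geometry}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Cf}{\mathbf{C}}
\newcommand{\Kf}{\mathbf{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Stability verification of linear systems controlled by random neural networks: a sharp computational threshold under the spiked Wishart conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

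\begin{document}
\maketitle

\begin{abstract}
This work studies what can be certified in polynomial time about a feedback loop with a random neural controller. The plant consists of $n$ copies of a fixed single-input single-output linear system. The controller is a bias-free network of width $n$ and fixed depth $L$ with independent Gaussian weights of variance $2/n$, and $n\to\infty$. Our hardness results are conditional on the standard conjecture that a spiked Wishart model cannot be detected efficiently below its spectral threshold. First, for every such plant and all positively homogeneous activation functions, we show that the S-procedure with the finite-horizon quadratic constraints of a single neuron is optimal: no polynomial-time algorithm certifies, with high probability, a better decay rate with an overshoot independent of $n$. Second, for ReLU in every layer and a stable plant whose peak gain $g$ is attained at zero frequency, we show that the threshold for certifying global asymptotic stability is exactly $g=2^{-L}$. Finally, in the latter setting and without any conjecture, we show that with high probability Korda's sum-of-squares program is feasible at degree two below the threshold and infeasible at every degree above it, although the loop is globally exponentially stable whenever $g<1/(1+\sqrt2L)$.
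\end{abstract}

\section{Introduction}
Stability of a system controlled by a neural network is usually certified by semidefinite programming (SDP), using either quadratic constraints~\cite{iqc,yin} or sum-of-squares (SOS) methods~\cite{korda}. No such method can be complete, since Korda~\cite{korda} showed that the problem is undecidable already for linear plants and ReLU networks. The same work reports, however, that its smallest SDP certified every stable random instance generated in the experiments, and it proposes an average-case analysis. This raises two questions. Are stable random instances easy to verify? And when the SDP fails on them, can a different efficient algorithm succeed?

We answer both questions for large Gaussian networks controlling identical linear subsystems, under a standard conjecture of average-case complexity (Assumption~\ref{as:wishart}). Both answers are negative. The S-procedure, with the same multiplier for all neurons of a layer, certifies the best decay rate that any polynomial-time algorithm can certify with a dimension-independent overshoot. For deep ReLU networks and plants whose gain peaks at zero frequency, the largest certifiable loop gain is exponentially smaller in the depth than gains at which the loop is still stable. In this model, the conservatism of the SDP is therefore shared by every efficient method.

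The proof is a reduction. Whenever the SDP fails, we produce weights that are computationally hard to distinguish from Gaussian ones and for which the closed loop has a bad trajectory. This strategy, known as quiet planting, was used by Bandeira, Kunisky and Wein to show that the eigenvalue bound is optimal for maximizing one Gaussian quadratic form over the hypercube~\cite{bkw1} or over nonnegative unit vectors~\cite{bkw2}. These are the closest earlier results. We take from them the conjecture, the use of the orthogonal complement of the samples, and the idea of imitating a nonnegative vector by a centered sparse one. Two steps are new. The first is to plant all signals of a trajectory at once, through several nonsymmetric matrices that are reused at every time step (Lemma~\ref{lem:plant}). The second is to convert an approximate trajectory into an exact one that diverges (Lemma~\ref{lem:ray}).

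The multipliers we use are known; for ReLU they form the complete set of quadratic constraints of~\cite{noori}, applied to one neuron at several time instants. What is new is their optimality, which resembles the result of Raghavendra~\cite{raghavendra} for worst-case constraint satisfaction. Soltanalian~\cite{soltanalian} proved that exact ReLU verification remains hard when adversarially chosen weights are randomly perturbed, whereas our weights are entirely random. The size of the Lipschitz constant of a random network, as opposed to its certification, is studied in~\cite{dirksen}.

For the model of Section~\ref{sec:setting}, the contributions are the following:
\begin{itemize}
\item Optimality of the S-procedure among polynomial-time algorithms for finite-horizon bounds, decay rates and Lipschitz constants of ReLU networks, under Assumption~\ref{as:wishart} (Theorems~\ref{thm:sdp} and~\ref{thm:hard} and their corollaries).
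\item The exact threshold $2^{-L}$ for certifying global asymptotic stability of ReLU loops with a stable plant whose gain peaks at zero frequency, under the same assumption (Theorem~\ref{thm:relu}).
\item An unconditional proof that for these loops the SOS program of~\cite{korda} has the same threshold at every degree from two on, and that stability persists far beyond it when $L$ is large (Theorem~\ref{thm:relu}).
\end{itemize}

\section{Problem setting}\label{sec:setting}
Fix $A\in\Rb^{s\times s}$, $B\in\Rb^{s\times1}$ and $C\in\Rb^{1\times s}$. We consider $n$ copies of this system coupled through a neural network $\psi:\Rb^n\to\Rb^n$,
\begin{equation}\label{eq:cl}
x^+=Ax+B\psi(Cx).
\end{equation}
The state $x$ is an $s$-tuple of vectors in $\Rb^n$, and the matrices act on tuples, i.e., as $A\otimes I$, $B\otimes I$ and $C\otimes I$. The network is $\psi(h_0)=h_L$, where
\begin{equation}\label{eq:nn}
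z_l=W_lh_{l-1},\qquad h_l=\rho_l(z_l),\qquad l=1,\dots,L.
\end{equation}
The activation functions act componentwise and satisfy $\rho_l(at)=a\rho_l(t)$ for $a\ge0$. This includes the ReLU $\rho(t)=\max(t,0)$, the leaky ReLU and the identity, so the output layer may be linear.

We call $W=(W_1,\dots,W_L)$ \emph{Gaussian weights} if the entries of the $n\times n$ matrices $W_l$ are independent $N(0,2/n)$, which is the initialization of~\cite{he}. By homogeneity, other variances can be absorbed in $B$. Everything except $n$ is fixed, and ``with high probability'' (w.h.p.) means with probability tending to one. Norms are Euclidean or operator norms; in particular $\|W_l\|\le3$ w.h.p. Standard facts on Gaussian concentration and random matrices can be found in~\cite{vershynin}.

Given orthogonal matrices $O_1,\dots,O_L$ and $O_0:=O_L$, we call $(O_lW_lO_{l-1}^\top)_{l}$ a \emph{rotation} of $W$. A fixed rotation preserves the law of Gaussian weights.

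\begin{definition}[Certification]
A verifier for a property of the weights is an algorithm, possibly randomized, that never accepts weights violating the property. The property is efficiently certifiable if some verifier running in time polynomial in $n$ accepts Gaussian weights w.h.p.
\end{definition}

As is customary for such reductions, algorithms may use exact real arithmetic, Gaussian sampling and the standard matrix factorizations.

\subsection{The hardness assumption}
Fix $\epsilon\in(0,1/2)$. One observes $\lceil(1-\epsilon)m\rceil$ vectors in $\Rb^m$ and has to decide between two cases.
\begin{itemize}
\item \emph{Null case.} The vectors are independent $N(0,I)$.
\item \emph{Spiked case.} A hidden vector $v\in\Rb^m$ is drawn with entries $(\beta_j-\epsilon)/\sqrt{\epsilon(1-\epsilon)m}$, where the $\beta_j$ are independent Bernoulli$(\epsilon)$. Given $v$, the vectors are independent $N(0,\Sigma)$ with $\Sigma=I-(1-\epsilon^2)vv^\top$. In the exponentially unlikely event that $\Sigma$ is not positive definite, $v$ is replaced by zero.
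\end{itemize}

\begin{assumption}[Spiked Wishart conjecture]\label{as:wishart}
For every $\epsilon\in(0,1/2)$, no polynomial-time test distinguishes the two cases with both error probabilities tending to zero as $m\to\infty$.
\end{assumption}

There are fewer samples than dimensions and the spike has size less than one, so the parameters lie below the spectral threshold. Assumption~\ref{as:wishart} is thus a special case of the conjecture used in~\cite{bkw1,bkw2}. It is unproven, but it is supported by a lower bound against all polynomial tests of degree $o(m/\log m)$~\cite{bkw1}.

By a \emph{reduction} we mean a randomized polynomial-time algorithm that, for some fixed $\epsilon$, maps the samples to weights of width $n$ proportional to $m$, and whose output in the null case is distributed exactly as Gaussian weights. Suppose that in the spiked case the output violates a property w.h.p. Then the property is not efficiently certifiable under Assumption~\ref{as:wishart}, because running a verifier on the output would distinguish the two cases.

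\subsection{The limit of Gaussian weights}
Consider the real Hilbert space with an orthonormal basis indexed by the finite words over $2L$ letters. Let $P_1,\dots,P_L,Q_1,\dots,Q_L$ be the operators that prepend the respective letters. They are isometries with mutually orthogonal ranges. Let $\Fc$ be the direct sum of countably many copies of this space, with the operators acting on each copy. We write $\Omega_j$ for the empty word of the $j$th copy and $\Fc_0$ for the finitely supported vectors, and we set
\[
w_l=\sqrt2\,(P_l+Q_l^*).
\]
For a noncommutative polynomial $q$, the symbol $q(W)$ denotes its value at the matrices $W_l,W_l^\top$, and $q(w)$ its value at the operators $w_l,w_l^*$.

We use asymptotic freeness~\cite{voiculescu} and strong convergence~\cite{ht}, in the form proved for real Gaussian matrices in~\cite{schultz}: in probability,
\begin{equation}\label{eq:free}
\tfrac1n\tr q(W)\to\ip{\Omega_1}{q(w)\Omega_1},\qquad \|q(W)\|\to\|q(w)\|.
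\end{equation}
The second limit also holds when $q$ has complex matrix coefficients of fixed size. For self-adjoint $q$, adding a multiple of the identity shows that the extreme eigenvalues of $q(W)$ converge to the extreme points of the spectrum of $q(w)$.

\section{Stability and performance analysis}

\subsection{Semidefinite programming verification}
Fix a horizon $T\ge1$ and $c\ge0$. The basic property to be verified is
\begin{equation}\label{eq:bound}
\|x_T\|\le c\|x_0\|\quad\text{for every trajectory of (\ref{eq:cl}).}
\end{equation}
We treat $\xi=\big(x_0,(h_{l,k})_{1\le l\le L,\,0\le k<T}\big)$ as free variables and define the remaining signals by the linear equations of the loop,
\begin{equation}\label{eq:lin}
x_{k+1}=Ax_k+Bh_{L,k},\qquad h_{0,k}=Cx_k,\qquad z_{l,k}=W_lh_{l-1,k}.
\end{equation}
Let $\Gamma_l(\xi)$ be the $2T\times2T$ Gram matrix of $z_{l,0},\dots,z_{l,T-1},h_{l,0},\dots,h_{l,T-1}$. Let $\Cf_l$ be the convex cone generated by the matrices
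\[
\begin{bmatrix}t\\ \rho_l(t)\end{bmatrix}\begin{bmatrix}t\\ \rho_l(t)\end{bmatrix}^\top,\qquad t\in\Rb^T.
\]
This cone is closed, being generated by a compact set of matrices of trace one. A \emph{multiplier} is a symmetric matrix $M_l$ in the dual cone of $\Cf_l$. It represents a quadratic inequality satisfied by a single neuron over $T$ time steps. Define
\[
H(\xi)=c^2\|x_0\|^2-\|x_T\|^2-\sum_{l=1}^L\tr\big(M_l\Gamma_l(\xi)\big).
\]
These definitions also make sense with $(\Fc,w)$ in place of $(\Rb^n,W)$. We set
\begin{equation}\label{eq:gamma}
\gamma_T=\inf\big\{c\ge0\ \big|\ \exists\text{ multipliers and }\delta>0:\ H(\xi)\ge\delta\|\xi\|^2\ \ \forall\,\xi\in\Fc^{s+LT}\big\}.
\end{equation}

\begin{theorem}\label{thm:sdp}
If $c>\gamma_T$, then property (\ref{eq:bound}) is efficiently certifiable. The verifier checks one linear matrix inequality of size $(s+LT)n$, with multipliers independent of $n$ and $W$.
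\end{theorem}
\begin{proof}
Fix multipliers as in (\ref{eq:gamma}) and accept if $H$ is positive semidefinite on $(\Rb^n)^{s+LT}$. The matrix of $H$ is a polynomial in the weights with matrix coefficients, so the verifier accepts w.h.p.\ by (\ref{eq:free}). Along a trajectory, $\Gamma_l$ is a sum of $n$ generators of $\Cf_l$, one per neuron. Hence $\tr(M_l\Gamma_l)\ge0$, and $H\ge0$ implies (\ref{eq:bound}).
\end{proof}

\subsection{Hiding signals in random weights}
The next lemma copies a finite-dimensional part of $\Fc$ into the network, in such a way that prescribed orthonormal vectors become nonnegative vectors on disjoint groups of neurons.

\begin{lemma}\label{lem:plant}
Let $\Ec\subset\Fc_0$ be a finite-dimensional subspace, let $f_{l,1},\dots,f_{l,p}\in\Ec$ be orthonormal for each $l$, and let $\eta>0$. There is a reduction whose output $W$ is always a rotation of internally drawn Gaussian weights. In the spiked case, there are vectors $b_{l,i},v_{l,i}\in\Rb^n$ depending only on $v$, and linear maps $J_l:\Fc_0\to\Rb^n$ with $J_0=J_L$, such that w.h.p.:
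\begin{enumerate}
\item $W_lJ_{l-1}=J_lw_l$ and $W_l^\top J_l=J_{l-1}w_l^*$.
\item $|\ip{J_lf}{J_lf'}-\ip f{f'}|\le\eta\|f\|\|f'\|$ for all $f,f'\in\Ec$.
\item $b_{l,1},\dots,b_{l,p}$ are nonnegative unit vectors with disjoint supports of total size at most $\eta n$, and both $J_lf_{l,i}$ and $v_{l,i}$ are within distance $\eta$ of $b_{l,i}$.
\end{enumerate}
Moreover, given $v$, the law of $W$ is invariant under every rotation whose $l$th matrix fixes $v_{l,1},\dots,v_{l,p}$ for each $l$.
\end{lemma}
\begin{proof}
Let $\epsilon$ be small and put $n=\lfloor m/(Lp)\rfloor$ and $d=\lfloor\epsilon m\rfloor$. All estimates below hold w.h.p., with implied constants depending only on $L$, $p$ and $\Ec$.

\emph{Step 1: representing $\Ec$ by matrices.} A monomial in the $w_l,w_l^*$ maps $\Omega_j$ to a positive multiple of the corresponding word plus a combination of shorter words. Hence every $f\in\Fc_0$ has a unique expression $f=\sum_jq_j(w)\Omega_j$. Draw Gaussian weights $\bar W$ and independent $n\times d$ matrices $Z_j$ with independent $N(0,1/n)$ entries, and define
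\[
\Phi(f)=\sum_jq_j(\bar W)Z_j\in\Rb^{n\times d}.
\]
Only finitely many $Z_j$ are needed for $f\in\Ec$. By construction,
\begin{equation}\label{eq:inter}
\Phi(w_lf)=\bar W_l\Phi(f),\qquad \Phi(w_l^*f)=\bar W_l^\top\Phi(f).
\end{equation}
For a matrix $X$ independent of the $Z_j$, the Hanson--Wright inequality and a union bound over a net of the unit sphere of $\Rb^d$ give
\[
Z_i^\top XZ_j=\delta_{ij}\,\tfrac1n(\tr X)\,I+O\big(\|X\|\sqrt{d/n}\big).
\]
Applying this and (\ref{eq:free}) to a basis of $\Ec$, we obtain
\begin{equation}\label{eq:iso}
\Phi(f)^\top\Phi(f')=\ip f{f'}I+O(\sqrt\epsilon)\quad\text{for all unit }f,f'\in\Ec.
\end{equation}
In particular, $K_l=[\Phi(f_{l,1}),\dots,\Phi(f_{l,p})]\in\Rb^{n\times pd}$ is within $O(\sqrt\epsilon)$ of its polar factor $\hat K_l$, a matrix with orthonormal columns.

\emph{Step 2: the reduction.} Let $E\subset\Rb^m$ be the orthogonal complement of the samples, and let the columns of $F\in\Rb^{m\times d}$ be a uniformly random orthonormal basis of $E$. Divide the first $Lpn$ coordinates into blocks of size $n$ indexed by $(l,i)$. For any matrix or vector $X$ with $m$ rows, let $X_{l,i}$ denote its block $(l,i)$ multiplied by $\sqrt{Lp}$. This defines in particular $v_{l,i}$.

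The matrix $F_l=[F_{l,1},\dots,F_{l,p}]$ has full column rank almost surely; let $\hat F_l$ be its polar factor. Independently for each $l$, draw $O_l$ uniformly among the orthogonal matrices with $O_l\hat K_l=\hat F_l$. Output
\[
W_l=O_l\bar W_lO_{l-1}^\top,\qquad O_0=O_L.
\]

\emph{Step 3: invariance.} Let $R_1,\dots,R_L$ be orthogonal. Let $R$ act on $\Rb^m$ as $R_l$ on each block $(l,i)$ and as the identity on the leftover coordinates. Conditionally on $(\bar W,Z)$, replacing $F$ by $RF$ replaces the law of $(O_l)_l$ by that of $(R_lO_l)_l$. In the null case $RF$ has the same law as $F$. The $O_l$ are then Haar distributed and independent of $\bar W$, so $W$ is Gaussian. In the spiked case, given $v$, the law of $F$ is preserved whenever $Rv=v$. This proves the last assertion of the lemma.

\emph{Step 4: the spiked case.} We can write $E=\Sigma^{-1/2}E_0$, where $E_0$ is the range of an $m\times d$ matrix $Y_0$ with independent $N(0,1/m)$ entries, independent of $v$. Since $\|v\|\to1$,
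\[
\Sigma^{-1/2}=I+\kappa\hat v\hat v^\top,\qquad \hat v=v/\|v\|,\qquad \kappa\to\epsilon^{-1}-1.
\]
The projection $u$ of $\hat v$ on $E_0$ satisfies $\|u\|^2\to\epsilon$, and $u+\kappa\|u\|^2\hat v\in E$. Therefore
\[
\dist(\hat v,E)\le(\kappa\|u\|)^{-1}=O(\sqrt\epsilon),
\]
and there is a unit vector $a\in\Rb^d$ with $Fa=v+O(\sqrt\epsilon)$.

Furthermore, $E$ is contained in the range of $Y=[Y_0,v]$. The law of large numbers for $v$ and the singular value bounds for Gaussian matrices give
\[
Y^\top Y=I+O(\sqrt\epsilon),\qquad Y_{l,i}^\top Y_{l,j}=\delta_{ij}I+O(\sqrt\epsilon).
\]
Writing $F=YN$, we get $N^\top N=I+O(\sqrt\epsilon)$ and then $F_l^\top F_l=I+O(\sqrt\epsilon)$. Hence $\hat F_l=F_l+O(\sqrt\epsilon)$ and $O_lK_l=F_l+O(\sqrt\epsilon)$.

Define $J_lf=O_l\Phi(f)a$. Point 1 follows from (\ref{eq:inter}), and point 2 from (\ref{eq:iso}) for small $\epsilon$. Moreover,
\[
J_lf_{l,i}=F_{l,i}a+O(\sqrt\epsilon)=v_{l,i}+O(\sqrt\epsilon).
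\]
Let $b_{l,i}$ be the normalized indicator of the positions at which the Bernoulli variable of block $(l,i)$ equals one and those of the other blocks of layer $l$ equal zero. These supports are disjoint and have size $O(\epsilon n)$. By the law of large numbers, $\|v_{l,i}\|\to1$ and $\ip{v_{l,i}}{b_{l,i}}\to(1-\epsilon)^{p/2}$. Thus $v_{l,i}=b_{l,i}+O(\sqrt\epsilon)$, which gives point 3 for small $\epsilon$.
\end{proof}

\subsection{Improving on the SDP is hard}

\begin{theorem}\label{thm:hard}
If $c<\gamma_T$, there is a reduction whose output in the spiked case violates (\ref{eq:bound}) w.h.p. Hence, under Assumption~\ref{as:wishart}, property (\ref{eq:bound}) is not efficiently certifiable.
\end{theorem}
\begin{proof}
Fix $c_1\in(c,\gamma_T)$ and let $\Kf$ be the closure of the bounded set
\[
\big\{\big(\|x_T\|^2-c_1^2\|x_0\|^2,\ \Gamma_1(\xi),\dots,\Gamma_L(\xi)\big)\ \big|\ \xi\in\Fc_0^{s+LT},\ \|\xi\|=1\big\}.
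\]
As in the lossless S-procedure of~\cite{mt}, the set $\Kf$ is convex. Indeed, two vectors $\xi,\xi'$ can be moved to disjoint copies in $\Fc$, and then $\sqrt\alpha\,\xi+\sqrt{1-\alpha}\,\xi'$ realizes the convex combination.

We claim that $\Kf$ meets the closed convex cone $\Rb_+\times\Cf_1\times\dots\times\Cf_L$. Otherwise, strict separation gives $\alpha\ge0$, multipliers $M_l$ and $\delta>0$ with
\[
\alpha\big(\|x_T\|^2-c_1^2\|x_0\|^2\big)+\sum_l\tr\big(M_l\Gamma_l(\xi)\big)\le-\delta\|\xi\|^2\quad\text{for all }\xi\in\Fc^{s+LT}.
\]
After halving $\delta$ we may increase $\alpha$ slightly, so that $\alpha>0$. Dividing by $\alpha$ gives $c_1\ge\gamma_T$, a contradiction.

Let $\bar\Gamma_1,\dots,\bar\Gamma_L$ be the matrix components of a point of the intersection. Then $\bar\Gamma_l=N_l^\top N_l$, where $N_l$ has rows $(t_{l,i},\rho_l(t_{l,i}))$ with $t_{l,i}\in\Rb^T$, $i=1,\dots,p$. Adding zero rows, we take $p\ge2T$ and the same for all $l$. These data are now fixed, and the implied constants below may depend on them but not on $\eta$.

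Given $\eta>0$, choose a finitely supported unit vector $\xi$ with
\[
\|x_T\|^2\ge c_1^2\|x_0\|^2-\eta,\qquad \|\Gamma_l(\xi)^{1/2}-\bar\Gamma_l^{1/2}\|\le\eta.
\]
The signals of layer $l$ are the columns of a linear map $\Rb^{2T}\to\Fc_0$ of the form $U\Gamma_l(\xi)^{1/2}$ with $U$ an isometry. Likewise $N_l=U'\bar\Gamma_l^{1/2}$ with an isometry $U':\Rb^{2T}\to\Rb^p$. Choose an isometry $U'':\Rb^p\to\Fc_0$ with $U''U'=U$. Its columns $f_{l,1},\dots,f_{l,p}$ are orthonormal and satisfy
\begin{equation}\label{eq:decomp}
\Big\|z_{l,k}-\sum_it_{l,i,k}f_{l,i}\Big\|\le\eta,\qquad \Big\|h_{l,k}-\sum_i\rho_l(t_{l,i,k})f_{l,i}\Big\|\le\eta .
\end{equation}

Apply Lemma~\ref{lem:plant} with $\Ec$ spanned by the $f_{l,i}$ and all signals generated by $\xi$. By point 1, the vectors $\tilde x_k=J_Lx_k$, $\tilde z_{l,k}=J_lz_{l,k}$ and $\tilde h_{l,k}=J_lh_{l,k}$ satisfy (\ref{eq:lin}) exactly for the output weights. Since the $b_{l,i}$ are nonnegative with disjoint supports,
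\[
\rho_l\Big(\sum_it_{l,i,k}b_{l,i}\Big)=\sum_i\rho_l(t_{l,i,k})\,b_{l,i}.
\]
Together with (\ref{eq:decomp}) and points 2 and 3, this gives $\tilde h_{l,k}=\rho_l(\tilde z_{l,k})+O(\eta)$.

The output is a rotation of Gaussian weights, so $\|W_l\|\le3$ w.h.p. By induction over the $LT$ evaluations of a layer, all signals of the true trajectory starting at $\tilde x_0$ are within $O(\eta)$ of the signals just constructed. Its final state thus has squared norm at least $c_1^2\|\tilde x_0\|^2-O(\eta)$. Its vector $\xi$ has norm at least $1-O(\eta)$ and at most a constant times $\|\tilde x_0\|$, so $\|\tilde x_0\|$ is bounded below independently of $\eta$. For small $\eta$ this trajectory violates (\ref{eq:bound}).
\end{proof}

\begin{remark}
The number $\gamma_T$ is finite, since (\ref{eq:bound}) holds with a fixed $c$ whenever all $\|W_l\|\le3$. It is also the limit in probability of the infimum of those $c$ for which $H\ge0$ on $(\Rb^n)^{s+LT}$ for some multipliers. Indeed, this condition is invariant under rotations of $W$, so the proof above shows that it fails w.h.p.\ for $c<\gamma_T$.
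\end{remark}

\begin{corollary}[Optimal decay rate]\label{cor:rate}
Let $\theta_*=\inf_{T\ge1}\gamma_T^{1/T}$. For constants $\kappa,\theta>0$ independent of $n$, consider the property
\begin{equation}\label{eq:ges}
\|x_k\|\le\kappa\,\theta^k\|x_0\|\quad\text{for all }x_0\text{ and all }k\ge0 .
\end{equation}
If $\theta>\theta_*$, it is efficiently certifiable for some $\kappa$. If $\theta<\theta_*$ and Assumption~\ref{as:wishart} holds, it is not efficiently certifiable for any $\kappa$. In particular, under Assumption~\ref{as:wishart}, global exponential stability with constants independent of $n$ is efficiently certifiable if and only if $\theta_*<1$.
\end{corollary}
\begin{proof}
If $\theta>\theta_*$, choose $T$ with $\gamma_T<\theta^T$. Certify (\ref{eq:bound}) with $c=\theta^T$, and check $\|W_l\|\le3$ to bound the intermediate steps. If $\theta<\theta_*$, then $\kappa\theta^T<\theta_*^T\le\gamma_T$ for large $T$, and a verifier for (\ref{eq:ges}) is a verifier for (\ref{eq:bound}) with $c=\kappa\theta^T$.
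\end{proof}

\begin{corollary}[Lipschitz constants]
Let all activation functions be ReLU, and let $\gamma_1$ be defined for $A=0$ and $B=C=1$. For $c>\gamma_1$, the SDP of~\cite{lipsdp} with one scalar multiplier per layer certifies w.h.p.\ that $\psi$ is $c$-Lipschitz. For $c<\gamma_1$, under Assumption~\ref{as:wishart}, this property is not efficiently certifiable.
\end{corollary}
\begin{proof}
The second claim follows from Theorem~\ref{thm:hard} because $\psi(0)=0$. For $T=1$, the multipliers are the forms $\alpha h^2+\alpha'(h-z)^2+t\,h(z-h)$ with $\alpha,\alpha'\ge0$. Setting $\alpha=\alpha'=0$ only increases $H$. Evaluating $H$ at a vector whose only nonzero component is $h_l$ then shows that $t_l>0$. The resulting inequality is that of~\cite{lipsdp}. It applies to differences of signals because $\ip{\Delta h_l}{\Delta z_l-\Delta h_l}\ge0$.
\end{proof}

\section{The threshold for ReLU networks}
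In this section $A$ is Schur stable and every layer, including the last one, has the ReLU activation $\rho$. We write $G(\mu)=C(\mu I-A)^{-1}B$ and $\|G\|_\infty=\max_{|\mu|=1}|G(\mu)|$. We now obtain an explicit threshold, and we prove hardness of certifying asymptotic stability alone, with no bound on the rate or on the overshoot.

We first recall the SOS program of~\cite{korda}. Let $h=(h_1,\dots,h_L)$ collect the outputs of all neurons. For a neuron $j$, write $h_{[j]}$ for its output and $z_{[j]}$ for its input, which is linear in $(x,h)$. Let $g(x,h)$ be the vector of all $h_{[j]}$ and $h_{[j]}-z_{[j]}$, and let $\chi(x,h)$ be the vector of all products $h_{[j]}(h_{[j]}-z_{[j]})$. The network is described by $g\ge0$ and $\chi=0$. With $x^+=Ax+Bh_L$ substituted, the program asks for a polynomial identity in $(x,h,h^+)$,
\begin{align}
V(x,h)-V(x^+,h^+)-\|x\|^2={}&\sigma_0+\sigma_1^\top g(x,h)+\sigma_2^\top g(x^+,h^+)\nonumber\\
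&+\tau_1^\top\chi(x,h)+\tau_2^\top\chi(x^+,h^+),\label{eq:sos}
\end{align}
where the entries of $\sigma_0,\sigma_1,\sigma_2$ are SOS and $V,\tau_1,\tau_2$ are arbitrary. A second identity of the same kind certifies that $V\ge0$ on the graph of the network. Feasibility implies that all trajectories converge to zero.

\begin{theorem}\label{thm:relu}
Let $A$ be Schur stable and let all activation functions be ReLU.
\begin{enumerate}
\item If $\|G\|_\infty<2^{-L}$, then global asymptotic stability of (\ref{eq:cl}) is efficiently certifiable, and w.h.p.\ the SOS program is feasible at degree two.
\item If $|G(1)|>2^{-L}$, there is a reduction whose output in the spiked case has an exponentially diverging trajectory w.h.p. Hence, under Assumption~\ref{as:wishart}, global asymptotic stability is not efficiently certifiable.
\item If $|G(1)|>2^{-L}$, then w.h.p.\ the SOS program is infeasible at all degrees.
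\item If $\|G\|_\infty<1/(1+\sqrt2L)$, then w.h.p.\ (\ref{eq:cl}) is globally exponentially stable.
\end{enumerate}
\end{theorem}

Points 1--3 give a sharp threshold whenever $\|G\|_\infty=|G(1)|$, which holds for instance if the impulse response is nonnegative. For such plants, the range of gains covered by both points 2 and 4 is nonempty for every $L\ge2$.

\begin{example}
For $x^+=ax+b\psi(x)$ with $0\le a<1$ and $b>0$, we have $\|G\|_\infty=G(1)=b/(1-a)$. With ten layers, the loop is stable w.h.p.\ for $b/(1-a)\le1/16$. Under Assumption~\ref{as:wishart}, efficient certification stops at $b/(1-a)=1/1024$.
\end{example}

The four points are proved in the four subsections below. Layer indices are taken modulo $L$, and $\Wc$ denotes the block matrix given by $(\Wc h)_l=W_lh_{l-1}$. For points 2 and 3 we assume $G(1)>0$, replacing $(C,W_1)$ by $(-C,-W_1)$ if necessary.

\subsection{Verification below the threshold}
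For $f=(f_1,\dots,f_L)$ in the complexification of $\Fc^L$, the Cauchy--Schwarz inequality and the orthogonality of the ranges of $P_l$ and $Q_{l+1}$ give
\begin{equation}\label{eq:numrad}
\sum_l|\ip{f_l}{w_lf_{l-1}}|\le\sqrt2\,\|f\|\Big[\Big(\sum_l\|P_l^*f_l\|^2\Big)^{1/2}+\Big(\sum_l\|Q_{l+1}^*f_l\|^2\Big)^{1/2}\Big]\le2\|f\|^2 .
\end{equation}
Choose $\lambda>2$ with $\lambda^L\|G\|_\infty\le1$. Let $\Wc_\zeta$ be the matrix $\Wc$ with $W_1$ replaced by $\zeta W_1$. By (\ref{eq:free}) and (\ref{eq:numrad}), w.h.p.\ the Hermitian part of $\Wc_\zeta$ has all eigenvalues below $1+\lambda/2$ for every $\zeta$ in a fixed fine net of the unit disc. The verifier checks this and $\|W_1\|\le3$. If it accepts, these eigenvalues are below $\lambda$ for all $|\zeta|\le1$.

Let $|\mu|=1$ and let $h\neq0$ be complex. Put $h_0=G(\mu)h_L$, $f_l=\lambda^{-l}h_l$ for $1\le l\le L$, and $\zeta=\lambda^LG(\mu)$. Then
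\[
\sum_{l=1}^L\lambda^{-2l}\operatorname{Re}\ip{h_l}{W_lh_{l-1}-h_l}=\lambda^{-1}\operatorname{Re}\ip f{\Wc_\zeta f}-\|f\|^2<0 .
\]
By the strict discrete-time Kalman--Yakubovich--Popov lemma~\cite{rantzer}, there is a quadratic form $V$ such that
\[
V(Ax+Bh_L)-V(x)+\sum_{l=1}^L\lambda^{-2l}\ip{h_l}{z_l-h_l}<0\quad\text{for all real }(x,h)\neq0 .
\]
Taking $h=0$ shows that $V$ is positive definite, since $A$ is Schur stable. The sum vanishes along trajectories, so $V$ is a Lyapunov function. After scaling, the inequality is an identity (\ref{eq:sos}) of degree two. This proves point 1.

\subsection{Checking stability is hard above the threshold}
We begin with vectors that nearly attain (\ref{eq:numrad}). Put $f_l^{(0)}=\Omega_1$ and
\[
f_l^{(j+1)}=\big(P_lf_{l-1}^{(j)}+Q_{l+1}f_{l+1}^{(j)}\big)/\sqrt2 .
\]
Then $f_l^{(j)}$ is a unit vector supported on words of length $j$. For an integer $r$, let $f_l=r^{-1/2}\sum_{j<r}f_l^{(j)}$ and
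\[
e_l=\big(Q_{l+1}f_{l+1}+P_lf_{l-1}\big)/\sqrt2,\qquad e_l'=\big(Q_{l+1}f_{l+1}-P_lf_{l-1}\big)/\sqrt2 .
\]
The vectors $e_l,e_l'\in\Fc_0$ are orthonormal and $\|e_l-f_l\|=\sqrt{2/r}$. Directly from the definitions,
\begin{gather*}
w_l^*e_l=f_{l-1}+\sqrt2\,Q_le_l,\qquad \sqrt2\,Q_lf_l=e_{l-1}+e_{l-1}',\\
\ip{e_l'}{w_le_{l-1}'}=\ip{e_l'}{f_l}-\ip{f_{l-1}}{e_{l-1}'} .
\end{gather*}
Hence, given $\eta>0$, we can choose $r$ so that
\begin{equation}\label{eq:test}
\|w_l^*e_l-2e_{l-1}-e_{l-1}'\|\le\eta,\qquad |\ip{e_l'}{w_le_{l-1}'}|\le\eta .
\end{equation}

\begin{lemma}\label{lem:ray}
For every $\lambda_0\in(0,2)$ there is a reduction such that, in the spiked case, w.h.p.\ there exist $\lambda\ge\lambda_0$ and $y\neq0$ with $\psi(y)=\lambda^Ly$.
\end{lemma}
\begin{proof}
Let $\eta$ be small; implied constants depend only on $L$. Apply Lemma~\ref{lem:plant} to the pairs $(e_l,e_l')$, with $\Ec$ spanned by these vectors and their images under all $w_l$ and $w_l^*$. Write $b_l=b_{l,1}$ and $b_l'=b_{l,2}$, and let $b=(b_l)_l$ and $b'=(b_l')_l$. By (\ref{eq:test}), w.h.p.
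\begin{equation}\label{eq:adj}
\|\Wc\|\le3,\qquad \Wc^\top b=2b+b'+O(\eta),\qquad \ip{b_l'}{W_lb_{l-1}'}=O(\eta).
\end{equation}

\emph{Step 1: a fixed point.} Let
\[
\Kf=\{h\ge0\mid\ip bh=1,\ \|h\|\le4\},\qquad \lambda(h)=\ip h{\Wc h}/\|h\|^2 .
\]
By Brouwer's theorem, the map sending $h$ to the projection of $h+\Wc h-\lambda(h)h$ on $\Kf$ has a fixed point $h$. With $\lambda=\lambda(h)$, the vector $\Wc h-\lambda h$ lies in the normal cone of $\Kf$ at $h$. Since the norm constraint is strict at $b/L\in\Kf$, this means that
\begin{equation}\label{eq:kkt}
\Wc h-\lambda h=-\nu+\alpha h-\alpha'b,
\end{equation}
where $\nu\ge0$, $\ip\nu h=0$, $\alpha\ge0$, and $\alpha=0$ unless $\|h\|=4$. The inner product of (\ref{eq:kkt}) with $h$ gives $\alpha'=\alpha\|h\|^2$. The inner product with $b$ then gives
\[
\ip b{\Wc h}-\lambda=-\ip\nu b+\alpha\big(1-\|h\|^2\|b\|^2\big)\le0 .
\]
By (\ref{eq:adj}) and $\ip{b'}h\ge0$, we conclude that
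\begin{equation}\label{eq:lam}
\lambda\ge2-O(\eta).
\end{equation}
If $\|h\|<4$, then (\ref{eq:kkt}) reads $\Wc h=\lambda h-\nu$, so that $\rho(W_lh_{l-1})=\lambda h_l$ for all $l$. In this case $y=h_L$ is nonzero and $\psi(y)=\lambda^Ly$, as required. It remains to exclude $\|h\|=4$.

\emph{Step 2: the top eigenspace.} The matrix $S=(\Wc+\Wc^\top)/2$ is orthogonally similar to the corresponding matrix for Gaussian weights. Its limit operator is $D+D^*$, where
\[
(Df)_l=(P_lf_{l-1}+Q_{l+1}f_{l+1})/\sqrt2
\]
is an isometry of $\Fc^L$ whose adjoint annihilates the empty words. By (\ref{eq:free}), $\lambda_{\max}(S)\le2+o(1)$ and the eigenvalue distribution of $S$ converges to the semicircle law on $[-2,2]$. For fixed $\delta>0$, the span $E$ of the eigenvectors with eigenvalues at least $2-\delta$ therefore has dimension at most $\delta Ln$ w.h.p.

Let $\Pi_l$ be the projection on $\{v_{l,1},v_{l,2}\}^\perp$, and let $E_l=\{\Pi_lu_l\mid u\in E\}$. Let $\mathbf N_l$ be the cone of vectors that are nonnegative outside the supports of $b_l$ and $b_l'$. We claim that, for some $\delta$ depending only on $L$, w.h.p.
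\begin{equation}\label{eq:escape}
\dist(y,\mathbf N_l)\ge\|y\|/2\quad\text{for all }y\in E_l .
\end{equation}
By the invariance in Lemma~\ref{lem:plant}, given $v$ and $\dim E_l$, the subspace $E_l$ is uniformly distributed in the range of $\Pi_l$. It thus suffices to prove (\ref{eq:escape}) for the range of $\Pi_lZ$, where $Z$ is an $n\times\lceil\delta Ln\rceil$ matrix with independent $N(0,1/n)$ entries, independent of $v$.

For a fixed unit vector $a$, the distance from $\Pi_lZa$ to $\mathbf N_l$ has mean at least $\sqrt{(1-\eta)/2}-o(1)$. By Gaussian concentration it is at least $0.6$ except with probability $e^{-c_0n}$, where $c_0>0$ is absolute. For small $\delta$, we can take a union bound over a $0.01$-net of the unit sphere, and also $\|Z\|\le1.1$ w.h.p. The distance is then at least $0.58$ for every unit $a$, which proves (\ref{eq:escape}).

\emph{Step 3: the norm constraint is inactive.} Suppose that $\|h\|=4$ and put $u=h/4$. Since $\ip u{Su}=\lambda$, the bound (\ref{eq:lam}) gives $\dist(u,E)=O(\sqrt\eta)$.

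Let $\Pi_l'$ be the projection on $\{b_l,b_l'\}^\perp$. Then $\Pi_l'=\Pi_l+O(\eta)$, so $\Pi_l'u_l$ is within $O(\sqrt\eta)$ of $E_l$. On the other hand, $\Pi_l'u_l\in\mathbf N_l$ because $u_l\ge0$. Hence (\ref{eq:escape}) yields $\|\Pi_l'u_l\|=O(\sqrt\eta)$, i.e.,
\[
u_l=a_lb_l+a_l'b_l'+O(\sqrt\eta),\qquad a_l=\ip{b_l}{u_l}\ge0,\quad a_l'=\ip{b_l'}{u_l}.
\]
Here $\|a\|\le\sum_la_l=1/4$ and $\|a'\|\le1$. By (\ref{eq:adj}),
\[
\lambda=\ip u{\Wc u}\le3\big(\|a\|^2+2\|a\|\|a'\|\big)+O(\sqrt\eta)\le\tfrac{27}{16}+O(\sqrt\eta).
\]
For small $\eta$ this contradicts (\ref{eq:lam}).
\end{proof}

To prove point 2, apply Lemma~\ref{lem:ray} with $\lambda_0<2$ such that $\lambda_0^LG(1)>1$. The function $G$ is continuous on $[1,\infty)$ and vanishes at infinity, so there is $\mu>1$ with $\lambda^LG(\mu)=1$. The state $x_0=\lambda^L(\mu I-A)^{-1}By$ satisfies $Cx_0=y$ and $Ax_0+B\psi(y)=\mu x_0$. By homogeneity, $x_k=\mu^kx_0$ for all $k$.

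\subsection{Infeasibility of the SOS program at all degrees}
We first show that w.h.p.\ the input of every neuron takes both signs as $x$ varies. Note that $Cx$ ranges over $\Rb^n$, since $C\neq0$. Fix $\lfloor e^{n/200}\rfloor$ points of the unit ball at mutual distance at least $1/2$.

If $\|y-y'\|\ge r$, the identity $\rho(t)-\rho(-t)=t$ and symmetry show that each coordinate of $\rho(W_ly)-\rho(W_ly')$ has modulus at least $r/(2\sqrt n)$ with probability at least $1/5$. By Hoeffding's inequality, this vector has norm at least $r/7$ except with probability $e^{-n/50}$. Hence w.h.p.\ the images of our points in each layer are bounded and separated by constants depending only on $L$. By Sudakov's inequality and Gaussian concentration, a row of the next weight matrix has a positive inner product with one of these images and a negative one with another, except with exponentially small probability. A union bound over the rows proves the claim.

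Now suppose that the SOS program is feasible, and expand (\ref{eq:sos}) at the origin. The constant terms give $\sigma_0(0)=0$. An SOS polynomial vanishing at the origin has no linear part. Thus the linear part $V_1$ of $V$ satisfies
\begin{equation}\label{eq:deg1}
V_1(x,h)-V_1(x^+,h^+)=\sigma_1(0)^\top g(x,h)+\sigma_2(0)^\top g(x^+,h^+).
\end{equation}
Let $h(x)$ be the true outputs of the neurons at the state $x$, and let $\bar h=h(x)+h(-x)$. Summing (\ref{eq:deg1}) along the trajectory from $x$, which converges to zero, gives $V_1(x,h(x))\ge\sigma_1(0)^\top g(x,h(x))$. Adding the same inequality for $-x$ gives $V_1(0,\bar h)\ge\sigma_1(0)^\top g(0,\bar h)$. On the other hand, (\ref{eq:deg1}) at the point $(0,0,\bar h)$ reads $-V_1(0,\bar h)=\sigma_2(0)^\top g(0,\bar h)$. Therefore
\[
\big(\sigma_1(0)+\sigma_2(0)\big)^\top\big[g(x,h(x))+g(-x,h(-x))\big]\le0\quad\text{for all }x.
\]
All entries are nonnegative, and each entry of the bracket is positive for some $x$. Hence $\sigma_1(0)=\sigma_2(0)=0$, and the terms of (\ref{eq:sos}) containing $g$ have order at least three.

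The quadratic part $V_2$ of $V$ consequently satisfies, for all $(x,h,h^+)$,
\begin{equation}\label{eq:deg2}
V_2(x,h)-V_2(x^+,h^+)-\|x\|^2\ge\tau_1(0)^\top\chi(x,h)+\tau_2(0)^\top\chi(x^+,h^+).
\end{equation}
Put $t=-\tau_1(0)-\tau_2(0)$. Start from $x=0$, and let $h$ be the $j$th coordinate vector at time one and zero at all other times. The state tends to zero, so summing (\ref{eq:deg2}) over time gives $t_j\ge0$. Taking instead $h^+=h$ and $x=(I-A)^{-1}Bh_L$ gives
\begin{equation}\label{eq:steady}
t^\top\chi(x,h)\ge\|x\|^2 .
\end{equation}

Let $\lambda=G(1)^{-1/L}<2$. Take the vectors $e_l=q_l(w)\Omega_1$ of (\ref{eq:test}) with $\eta<2-\lambda$. In (\ref{eq:steady}), substitute $h_l=\lambda^lq_l(W)\zeta$ for $1\le l\le L$, where $\zeta\sim N(0,I)$. The expectations over $\zeta$ of the entries of $\chi$ in layer $l$ are $\lambda^{2l-1}$ times the diagonal entries of
\[
X_l=\big(\lambda q_l(W)-W_lq_{l-1}(W)\big)q_l(W)^\top .
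\]
By (\ref{eq:free}), $X_l$ has bounded norm w.h.p., and its normalized trace tends to
\[
\lambda-\ip{e_l}{w_le_{l-1}}\le\lambda-2+\eta<0 .
\]
The law of $X_l$ is invariant under orthogonal conjugation. By concentration on the sphere, all its diagonal entries are therefore negative w.h.p. The left-hand side of (\ref{eq:steady}) then has nonpositive expectation, while the right-hand side has positive expectation. This contradiction proves point 3.

\subsection{Stability beyond the threshold}
Point 4 follows from the small-gain theorem and the next lemma.

\begin{lemma}\label{lem:gain}
For every $\delta>0$, w.h.p.\ $\|\psi(y)\|\le(1+\sqrt2L+\delta)\|y\|$ for all $y\in\Rb^n$.
\end{lemma}
\begin{proof}
Let $\mathbf S_l$ be the image of the unit ball after $l$ layers. Let $\zeta,\zeta',\zeta''$ be $N(0,2I/n)$ vectors, independent of each other and of $W$. We show by induction that, with errors tending to zero in probability,
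\[
s_l:=\max_{h\in\mathbf S_l}\|h\|\le1+\sqrt2\,l+o(1),\qquad r_l:=\max_{h\in\mathbf S_l}\ip\zeta h\le\sqrt2+o(1).
\]
This is clear for $l=0$.

We use Gordon's inequality~\cite{gordon} in the form given in~\cite{toh}. For compact index sets and a continuous function $\varphi$, the probability that $\max_{h,z}\min_u[\ip u{W_{l+1}h}+\varphi(h,z,u)]$ exceeds a level is at most twice the probability that this level is reached when $\ip u{W_{l+1}h}$ is replaced by $\|h\|\ip u{\zeta'}+\|u\|\ip\zeta h$.

Condition on the first $l$ layers and on $\zeta''$, and let $F$ be $2$-Lipschitz. Take $\varphi=F(z)-\ip uz$ with $h\in\mathbf S_l$, $\|z\|\le3s_l$ and $\|u\|\le2$. If $\|W_{l+1}\|\le3$, the first max--min is at least $\max_{h\in\mathbf S_l}F(W_{l+1}h)$. The second one equals the maximum of
\[
F(z)-2\rho\Big(\big\|z-\|h\|\zeta'\big\|-\ip\zeta h\Big),
\]
and is therefore at most
\begin{equation}\label{eq:aux}
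\max\big\{F(z)\ \big|\ \|z-\sigma\zeta'\|\le r_l,\ 0\le\sigma\le s_l\big\}.
\end{equation}

For $F(z)=\|\rho(z)\|$, the value (\ref{eq:aux}) is at most $s_l\|\rho(\zeta')\|+r_l\le s_l+\sqrt2+o(1)$. This bounds $s_{l+1}$.

For $F(z)=\ip{\zeta''}{\rho(z)}$, which is $2$-Lipschitz w.h.p., we use the scalar inequality
\[
2b\,\rho(z)\le(z-a)^2+\rho(a+b)^2-\rho(a)^2 .
\]
For $z\le0$ it follows from $(z-a)^2\ge\rho(a)^2$, and for $z>0$ from $z^2-2(a+b)z\ge-\rho(a+b)^2$. Sum it over the coordinates with $a=\sigma\zeta'$ and $b=\sqrt2\,\zeta''$. By the law of large numbers, which is uniform for bounded $\sigma$,
\[
2\sqrt2\,F(z)\le r_l^2+(\sigma^2+2)-\sigma^2+o(1)\le4+o(1).
\]
Since $\zeta''$ has the same law as $\zeta$, this gives $r_{l+1}\le\sqrt2+o(1)$ and completes the induction. The lemma follows by homogeneity.
\end{proof}

\begin{remark}[Scope]
Lemmas~\ref{lem:ray} and~\ref{lem:gain} also concern the network alone: its gain is at most $1+\sqrt2L+o(1)$, but under Assumption~\ref{as:wishart} no fixed bound below $2^L$ is efficiently certifiable. For loops not covered by point 2 of Theorem~\ref{thm:relu}, we have proved hardness only for the quantitative properties (\ref{eq:bound}) and (\ref{eq:ges}); whether it extends to asymptotic stability alone is left open. Biases and plants of fixed total dimension are not treated. Finally, the experiments of~\cite{korda} use a different ensemble with normalized weights, so our results do not contradict them.
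\end{remark}

\end{document}
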